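# Optimal Finite-Time Bounds for Q-learning with Multiple Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximization bias makes Q-learning statistically suboptimal. With effective horizon $H=1/(1-\gamma)$, it needs order $H^4/\epsilon^2$ iterations to reach accuracy $\epsilon$, whereas the minimax rate is $H^3/\epsilon^2$. Double Q-learning and its descendants were designed to remove this bias. We determine the best complexity that such methods can attain.

We consider methods with several Q-tables, averaged target tables, non-increasing learning rates, and an arbitrary rule in place of the maximum over actions. Their optimal complexity is
$$\tilde\Theta\left(\frac{H^4}{\min\{\kappa,H\}\,\epsilon^2}\right),$$
where $\kappa$ bounds the ratio between the learning rates of the online and target tables. Thus no such method with a single time scale improves on Q-learning by more than logarithmic factors. The optimum is attained for every $\kappa$ by a double estimator in which the slow table selects the action and the fast table evaluates it. With $\kappa=H$ this form of double Q-learning is minimax optimal, under both synchronous and asynchronous sampling.

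## 1 Introduction

Q-learning (Watkins and Dayan, 1992) estimates the value of a state by the largest of several noisy action values. This estimate is biased upward, and the bias accumulates along the horizon. Li et al. (2024) showed that synchronous Q-learning consequently needs $\tilde\Theta(H^4/\epsilon^2)$ iterations, a factor $H$ above the minimax rate of Azar et al. (2013).

The best-known remedy is double Q-learning (van Hasselt, 2010), in which one table selects an action and another evaluates it. It led to Double DQN (van Hasselt et al., 2016) and to weighted, maxmin and ensemble variants (Zhang et al., 2017; Lan et al., 2020; Peer et al., 2021).

Xiong et al. (2020) gave the first finite-time analysis of double Q-learning. For learning rates $t^{-\omega}$, their leading term is $\tilde O((H^6/\epsilon^2)^{1/\omega})$. Zhao et al. (2021) obtained $\tilde O(H^7/\epsilon^2)$ with a constant learning rate. Both bounds exceed the complexity of Q-learning, and Li et al. (2024) note that it is unclear whether double Q-learning can provably do better. We address this question for the whole family: *can additional estimators make Q-learning more sample efficient, and what property must they have to do so?*

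### 1.1 Our contributions

The deciding property is a separation of time scales between selection and evaluation.

- **A lower bound for every backup rule.** Every method in the class of Section 2.2 with separation at most $\kappa\le H$ needs $\tilde\Omega(H^4/(\kappa\epsilon^2))$ iterations, for values and for policies (Theorem 2). At states with several actions, the rule may be non-monotone, discontinuous, randomized and time-varying. Ensembles and iterate averaging are allowed.

- **A matching double estimator.** In *inverse double Q-learning*, the averaged target table selects the action and the online table evaluates it. It estimates $Q^*$ in $\tilde O(H^4/(\kappa\epsilon^2))$ iterations for every $\kappa\in[1,H]$ and $\epsilon\le1$. With larger separation, its greedy policy is $\epsilon$-optimal after $\tilde O(H^3/\epsilon^2+H^4/\epsilon)$ iterations (Theorem 1).

- **Asynchronous sampling.** Under any adaptive exploration strategy with covering number $L$, the upper bounds hold with one extra factor $L$ (Theorem 3). The resulting rate $\tilde O(LH^3/\epsilon^2)$ is optimal. The bound of Zhao et al. (2021) for the original double Q-learning is $\tilde O(LH^7/\epsilon^2)$.

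There are four ways to assign selection and evaluation to an online table and its averaged target. Exactly one is minimax optimal.

| Selects | Evaluates | Method | Iterations |
|---|---|---|---|
| online | online | Q-learning | $\tilde\Omega(H^4/\epsilon^2)$ |
| target | target | target Q-learning | $\tilde\Omega(H^4/\epsilon^2)$ |
| online | target | tabular Double DQN | $\tilde\Omega(H^4/\epsilon^2)$ |
| target | online | inverse double Q-learning | $\tilde\Theta(H^3/\epsilon^2)$ |

### 1.2 Related work

Besides the finite-time results above, Weng et al. (2020) compared the asymptotic mean-squared errors of Q-learning and double Q-learning. Ren et al. (2021) studied underestimation, and Na and Lee (2024) analyzed a simultaneous variant. To our knowledge, no earlier work gives a worst-case improvement over Q-learning for a double estimator.

The inverse double target is not our invention. It was named and tested by van Hasselt et al. (2018), and we combine it with the averaged targets of Lillicrap et al. (2016). Momentum value iteration (Vieillard et al., 2020) also acts greedily on an average of past iterates, with a full update of the evaluating table.

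The rate $H^3/\epsilon^2$ is known for other model-free methods, based on variance reduction (Sidford et al., 2018; Wainwright, 2019; Li et al., 2022) or KL regularization (Kozuno et al., 2022). The closest mechanisms to ours are speedy Q-learning (Azar et al., 2011) and ROOT-SA (Mou et al., 2022). They average the noise by evaluating each sampled operator at two successive iterates. We show that a double estimator has the same effect without a correction term. Our proof uses the be-the-leader inequality (Kalai and Vempala, 2005), the total variance argument of Azar et al. (2013), and a block-wise induction on two coupled errors, as in Xiong et al. (2020).

The lower bound of Li et al. (2024) follows the dynamics of the max backup on a four-state MDP. Ours is an indistinguishability argument, which is why it applies to arbitrary rules. It uses moment matching, a technique from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).

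## 2 Preliminaries on Q-learning and Multiple Estimators

### 2.1 Q-learning

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Let $U(s)$ be the actions available at state $s$, and let $\mathcal X$ be the set of state-action pairs. Sampling $x\in\mathcal X$ returns a reward $R\in[-1,1]$ with mean $r(x)$ and a next state $S\sim P(\cdot|x)$.

All norms are supremum norms. Inequalities and absolute values of vectors are entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences. Define
$$\mathcal Pq(x)=\gamma\sum_{s}P(s|x)\max_{a\in U(s)}q(s,a),\qquad \mathcal Tq=r+\mathcal Pq .$$
The operator $\mathcal P$ is monotone, satisfies $\mathcal P(q+b)=\mathcal Pq+\gamma b$ for scalars $b$, and obeys $|\mathcal Tq-\mathcal Tq'|\le\mathcal P|q-q'|$.

The optimal Q-function $Q^*$ is the fixed point of $\mathcal T$, and $V^*(s)=\max_aQ^*(s,a)$. We write $Q^\pi,V^\pi$ for the values of a policy $\pi$. Ties between actions are broken in a fixed order.

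Under *synchronous* sampling, iteration $t$ provides independent samples $(R_t(x),S_t(x))$ for all $x$. Q-learning moves each entry toward $R_t(x)+\gamma\max_aQ_{t-1}(S_t(x),a)$.

### 2.2 Q-learning with multiple estimators

**Definition 1.** A *multi-estimator method* keeps online tables $A^1,\dots,A^K$ and target tables $B^1,\dots,B^K$, with fixed initial entries in $[-H,H]$. At iteration $t$, it draws $i_t$ uniformly from $\{1,\dots,K\}$, independently of the past and of the samples. Each state $s$ produces a *message*
$$M_t(s)=f_{t,s}\big((A^i_{t-1}(s,\cdot),B^i_{t-1}(s,\cdot))_{i\le K}\big).$$
The two tables with index $i=i_t$ are then updated at every $x$:
$$A^i_t(x)=(1-\alpha_t)A^i_{t-1}(x)+\alpha_t\big(R_t(x)+\gamma M_t(S_t(x))\big),$$
$$B^i_t(x)=(1-\beta_t)B^i_{t-1}(x)+\beta_tA^i_t(x).$$
The other tables are unchanged. We require the following.

1. The rates $\alpha_t,\beta_t\in[0,1]$ are deterministic and non-increasing.
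2. Each *backup rule* $f_{t,s}$ is a measurable function with values in $[-H,H]$. If $|U(s)|=1$, it is 1-Lipschitz.
3. The output $\hat Q$ is a convex combination of the tables $A^i_t,B^i_t$ with $i\le K$ and $t\le T$.

The rules and output weights may be random and may depend on $\gamma$, $T$, $\mathcal X$ and the indices $(i_t)$. They do not depend on the samples or on the unknown reward and transition laws.

**Definition 2.** The method has *separation at most* $\kappa\ge1$ if $\alpha_t\le\kappa\beta_t$ for all $t$. If its rules at single-action states read only target tables, we assign it separation 1, whatever its rates.

In the second case, values must pass through the target tables to propagate. Evaluation is then no faster than selection.

Taking $\beta_t\equiv1$ gives methods without separate targets, all of separation 1. Q-learning has $K=1$. The double Q-learning algorithm analyzed by Xiong et al. (2020) has $K=2$ and
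$$M_t(s)=A_{t-1}^{3-i_t}\big(s,\arg\max_aA_{t-1}^{i_t}(s,a)\big).$$
Softmax backups fit in the same way. So do the weighted, maxmin and ensemble variants, when each iteration updates one random table from the current samples. Target Q-learning and Double DQN with averaged targets have separation 1 by the second clause.

The method that attains our upper bounds has $K=1$.

> **Algorithm 1: Synchronous inverse double Q-learning**
>
> **Input:** rates $0<\beta\le\alpha\le1$. Set $A_0=B_0=0$.
>
> Write $\pi_t(s)=\arg\max_aB_t(s,a)$ and $V_t(s)=A_t(s,\pi_t(s))$.
>
> **For** $t=1,\dots,T$ and every $x\in\mathcal X$:
> 1. Sample $(R_t(x),S_t(x))$ and set $y_t(x)=R_t(x)+\gamma V_{t-1}(S_t(x))$.
> 2. Set $A_t(x)=(1-\alpha)A_{t-1}(x)+\alpha y_t(x)$.
> 3. Set $B_t(x)=(1-\beta)B_{t-1}(x)+\beta A_t(x)$.
>
> **Output:** $B_T$ and $\pi_T$.

Let $\sigma(x)^2$ be the variance of $R+\gamma V^*(S)$ when $x$ is sampled. The next lemma is proved in Appendix A.

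**Lemma 1.** *All tables remain in $[-H,H]$. There is a vector $\phi$ with $0\le\phi\le2H^{3/2}$ and $\sigma+\mathcal P\phi\le\phi$.*

## 3 Main results

Fix $\delta\in(0,1)$ and write $\ell=\ln(3|\mathcal X|T/\delta)$.

### 3.1 Synchronous inverse double Q-learning

The key property of Algorithm 1 is that averaging its state values almost equals maximizing its averaged action values.

**Proposition 1.** *On every sample path, for all $t$ and $s$,*
$$0\le\sum_{u=1}^t\beta(1-\beta)^{t-u}V_u(s)-\max_aB_t(s,a)\le6\alpha H .$$

With $\max_aA_u(s,a)$ in place of $V_u(s)$, this difference can scale as $\sqrt\alpha$. That is the maximization bias. The double estimator reduces it to order $\alpha$, so noise is effectively averaged over $1/\beta$ samples before it meets a maximum. Values still propagate at the faster rate $\alpha$.

**Theorem 1.** *Fix $\epsilon\in(0,1]$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

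*(a) Let $\kappa\in[1,H]$, $\alpha=6H\ell^2/T$ and $\beta=\alpha/\kappa$. Then $\|B_T-Q^*\|\le\epsilon$, provided*
$$T\ge C\ell^3\,\frac{H^4}{\kappa\epsilon^2}.$$

*(b) Let $\beta=6\ell^2/T$ and $\alpha=H^2\beta$. Then $\|V^*-V^{\pi_T}\|\le\epsilon$, provided*
$$T\ge C\ell^3\left(\frac{H^3}{\epsilon^2}+\frac{H^4}{\epsilon}\right).$$

No action gap or uniqueness of the optimal policy is assumed. Up to logarithms, part (a) with $\kappa=H$ is minimax optimal for $\epsilon\le1$, and part (b) is minimax optimal for $\epsilon\le1-\gamma$.

### 3.2 A lower bound for all multi-estimator methods

**Theorem 2.** *There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $\kappa\in[1,H]$, $K\le H$ and $H^3\le T\le e^{H/4}$. Consider any multi-estimator method with separation at most $\kappa$, and let $\hat\pi$ be greedy for its output $\hat Q$. There is an MDP with at most $T^4$ states and at most two actions per state on which, with probability at least $1/3$,*
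$$\min\big\{\|\hat Q-Q^*\|,\ \|V^*-V^{\hat\pi}\|\big\}\ge\frac{c\,H^2}{\sqrt{\kappa T}\,\ln^2T}.$$

Shorter runs are also covered, since the output may ignore later iterates. The hard MDP has $\ln|\mathcal X|=O(\ln T)$, so its size affects only the logarithmic factors in Theorem 1.

To combine the two theorems, consider methods with $K\le H$ and separation at most $\kappa$. Let $T^*(\kappa,\epsilon)$ be the least $T$ for which one of them achieves $\|\hat Q-Q^*\|\le\epsilon$ with probability at least $3/4$ on every MDP with $|\mathcal X|\le(H/\epsilon)^{20}$.

**Corollary 1.** *For all sufficiently large $H$, all $\kappa\ge1$ and all $\epsilon\in[e^{-H/10},1]$,*
$$T^*(\kappa,\epsilon)=\tilde\Theta\left(\frac{H^4}{\min\{\kappa,H\}\,\epsilon^2}\right),$$
*where $\tilde\Theta$ hides powers of $\ln(H/\epsilon)$.*

The corollary describes the best method in the class. An individual method may be slower.

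### 3.3 Asynchronous inverse double Q-learning

Now iteration $t$ samples only a set $X_t\subseteq\mathcal X$, which may be the single current pair of a trajectory. Let $\mathcal F_{t-1}$ contain the past and the choice of $X_t$. Given $\mathcal F_{t-1}$, each sampled pair returns a reward and a next state with the correct law. The exploration strategy may depend on the tables. As in Xiong et al. (2020), we assume a covering number.

**Assumption 1.** Every pair is sampled at least once in any $L$ consecutive iterations.

For $x\in X_t$, let $d$ be the time since its previous visit, counting time 0 as a visit. Replace Step 2 of Algorithm 1 by
$$A_t(x)=(1-\alpha)^dA_{t-1}(x)+\big(1-(1-\alpha)^d\big)y_t(x).$$
The other entries of $A$ are unchanged, and Step 3 still applies to all entries. Since $A(x)$ is constant between visits, $B(x)$ can be computed only when needed. Processing a sample then takes time proportional to the number of actions.

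**Theorem 3.** *Under Assumption 1, both parts of Theorem 1 hold for the asynchronous algorithm, with the required lower bounds on $T$ multiplied by $L$.*

The rate $\tilde O(LH^3/\epsilon^2)$ is optimal under Assumption 1, because the assumption allows each pair to receive only about $T/L$ samples.

### 3.4 Proof sketches

**Theorems 1 and 3 (Appendix B).** *Part I* proves Proposition 1 and its asynchronous analogue. *Part II* uses the fact that exponential averages commute. It follows that $B_t$ behaves like exact value iteration with step $\alpha$, with rewards perturbed by noise averaged at rate $\beta$. *Part III* bounds $B_t-Q^*$ and $A_t-B_t$ together, block by block.

**Theorem 2 (Appendix C).** *Part I* builds two distributions over MDPs whose optimal values differ. A short window of samples at one state cannot distinguish them. *Part II* shows that while the learning rates are large, each state remembers only such a window. The MDP is arranged so that each informative state is consulted at most once. *Part III* shows that once the rates are small, new information cannot reach the initial state in time.

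## 4 Conclusion

For multi-estimator methods, the optimal worst-case complexity is determined by the separation of time scales. Inverse double Q-learning attains it at every separation and reaches the minimax rate.

Three questions remain open here. The value bound is proved only for $\epsilon\le1$. The policy bound matches the minimax rate only for $\epsilon\le1-\gamma$. The lower bound does not cover increasing or data-dependent rates, or several online tables that share each sample.

# Supplementary Materials

## A Proof of Lemma 1

Every update, including the asynchronous one, is a convex combination. Since $1+\gamma H=H$, boundedness follows by induction.

Let $g=(H-Q^*)^2$, so that $0\le g\le4H^2$. For a sample from $x$, the variable
$$Y=H-R-\gamma V^*(S)=(1-\gamma)H(1-R)+\gamma(H-V^*(S))$$
satisfies $\mathbb EY^2=g(x)+\sigma(x)^2$. Convexity gives $Y^2\le4H+\gamma\min_ag(S,a)$. Taking expectations and setting $\psi=4H^2-g$, we obtain $\sigma^2+\mathcal P\psi\le\psi$.

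Put $\phi=H^{3/2}+\psi/(4\sqrt H)\le2H^{3/2}$. Since $\sigma\le\sqrt H+\sigma^2/(4\sqrt H)$,
$$\sigma+\mathcal P\phi\le\sqrt H+\gamma H^{3/2}+\frac{\sigma^2+\mathcal P\psi}{4\sqrt H}\le\phi.\qquad\square$$

## B Proof of Theorems 1 and 3

The synchronous algorithm is the case $L=1$. Both theorems follow from one bound.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that the following holds. Suppose Assumption 1 holds and*
$$\beta\le\alpha\le\frac{c_0}{LH^2\ell},\qquad T\ge6\ell^2\max\{H/\alpha,1/\beta\}.$$
*Then, with probability at least $1-\delta$,*
$$\|B_T-Q^*\|\le CH^{3/2}\sqrt{\beta L\ell}+CH^2\alpha L\ell,$$
$$\|V^*-V^{\pi_T}\|\le C\big(1+H\sqrt{\beta/\alpha}\big)H^{3/2}\sqrt{\beta L\ell}+CH^2\alpha L\ell .$$

Set
$$\zeta=\alpha LH,\qquad W_t(s)=\max_aB_t(s,a),\qquad Z_t=A_t-B_t .$$
We write $O(\zeta)$ for a term of norm at most $C\zeta$ on every sample path. For the analysis, let the algorithm continue beyond time $T$, sampling all pairs if necessary.

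For $\eta\in\{\alpha,\beta\}$, define the exponential average
$$F_\eta[z_u](t)=\sum_{u=1}^t\eta(1-\eta)^{t-u}z_u .$$
The operators $F_\alpha$ and $F_\beta$ are convolutions, so they commute. Also $B=F_\beta A$. The weights, extended by zero, have total variation $2\eta$. Hence, whenever $\|z_u\|\le H$ for all $u$,
$$\|F_\eta[z_{u-1+k}](t)-F_\eta[z_{u-1}](t)\|\le2\eta kH\qquad(k\ge0).\tag{1}$$

### B.1 Part I: Exchanging the average and the maximum

**Step 1: Interpolating between visits.** For a pair $x$, let $u^+=u^+(x)$ be its first visit at or after time $u\ge1$. Then $u\le u^+<u+L$. Define
$$\tilde y_u(x)=y_{u^+}(x),\qquad\tilde A=F_\alpha\tilde y.$$
By the update rule, $\tilde A_t(x)=A_t(x)$ at every visit to $x$. Between visits, $A(x)$ is constant and $\tilde A(x)$ moves by at most $2\alpha H$ per step. Therefore
$$\|A_t-\tilde A_t\|\le2\zeta,\qquad\|A_t-A_u\|\le4\zeta\quad\text{if }|t-u|\le L.\tag{2}$$

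**Step 2: Comparing the two orders.** Evaluate $B_t=(1-\beta)B_{t-1}+\beta A_t$ at $\pi_t$ for an upper bound on $W_t$, and at $\pi_{t-1}$ for a lower bound. With (2), this gives
$$(1-\beta)W_{t-1}+\beta(V_{t-1}-4\zeta)\le W_t\le(1-\beta)W_{t-1}+\beta V_t .$$
Iterating from $W_0=0$ yields $F_\beta[V_{u-1}](t)-4\zeta\le W_t\le F_\beta[V_u](t)$. By (1),
$$0\le F_\beta[V_u](t)-W_t\le6\zeta.\tag{3}$$
For $L=1$, this is Proposition 1.

**Step 3: Reading the values at irregular times.** The value $V_t$ can jump when the selected action changes. We show that it cannot jump far downward.

Let $u<t\le u+L$. Then
$$B_t=(1-\beta)^{t-u}B_u+\big(1-(1-\beta)^{t-u}\big)\bar A,$$
where $\bar A$ is a convex combination of $A_{u+1},\dots,A_t$. At any state, $B_t$ weakly prefers $\pi_t$ to $\pi_u$, while $B_u$ weakly prefers $\pi_u$ to $\pi_t$. Hence $\bar A(s,\pi_t(s))\ge\bar A(s,\pi_u(s))$, and (2) gives $V_t\ge V_u-8\zeta$.

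For the visit times of any fixed pair, it follows that
$$V_{u-1}-8\zeta\le V_{u^+-1}\le V_{u-1+L}+8\zeta .$$
Averaging and using (1), we get
$$F_\eta[V_{u^+-1}](t)=F_\eta[V_{u-1}](t)+O(\zeta).\tag{4}$$

### B.2 Part II: The dynamics of $B_t-Q^*$ and $A_t-B_t$

**Step 1: Two recursions.** At a visit $v$ to $x$, define the noise
$$\xi_v(x)=y_v(x)-r(x)-\gamma PV_{v-1}(x).$$
Let $N^\eta_t(x)=F_\eta[\xi_{u^+}(x)](t)$. Both quantities are bounded by $2H$ in absolute value. Equations (2) and (4) give
$$A_t=F_\alpha[r+\gamma PV_{u-1}](t)+N^\alpha_t+O(\zeta).\tag{5}$$
Equations (1), (3) and (4) give
$$F_\beta[\tilde y_u](t)=\mathcal TB_t+N^\beta_t-(1-\beta)^tr+O(\zeta).\tag{6}$$
By commutation, $B=F_\beta\tilde A+O(\zeta)=F_\alpha F_\beta\tilde y+O(\zeta)$. Since $\|B_u-B_{u-1}\|\le2\zeta$, equation (6) implies
$$B_t=F_\alpha\big[\mathcal TB_{u-1}+N^\beta_u-(1-\beta)^ur\big](t)+O(\zeta).\tag{7}$$

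Let $\tau=\lceil\ell\max\{H/\alpha,1/\beta\}\rceil$. Then
$$\max\{(1-\beta)^\tau,(1-\alpha/H)^\tau\}\le1/T\le\alpha.\tag{8}$$
For $t\ge2\tau$, it follows that $F_\alpha[(1-\beta)^ur](t)=O(\zeta)$ and $F_\alpha[Q^*](t)=Q^*+O(\zeta)$. Note also that $V_t(s)-W_t(s)=Z_t(s,\pi_t(s))$.

Subtract $Q^*=\mathcal TQ^*$ from (7), and subtract (7) from (5). For $t\ge2\tau$, we obtain
$$|B_t-Q^*|\le F_\alpha\big[\mathcal P|B_{u-1}-Q^*|\big](t)+F_\alpha[|N^\beta_u|](t)+C\zeta,\tag{9}$$
$$|Z_t|\le F_\alpha\big[\mathcal P|Z_{u-1}|\big](t)+|N^\alpha_t|+F_\alpha[|N^\beta_u|](t)+C\zeta.\tag{10}$$
The fast noise $N^\alpha$ does not appear in (9). This is the source of the improvement over Q-learning.

**Step 2: Solving the recursions.**

**Lemma 2.** *Let $0\le E_t\le2H$ for all $t$, and let $a,b\ge0$. Suppose*
$$E_t\le F_\alpha[\mathcal PE_{u-1}](t)+a\sigma+b\qquad(t_0\le t\le T).$$
*Then $\|E_t\|\le2aH^{3/2}+Hb+2\zeta$ for $t_0+\tau\le t\le T$.*

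*Proof.* Set $\bar E=a\phi+Hb$. Lemma 1 gives $\mathcal P\bar E+a\sigma+b\le\bar E$. Let $e_t=\|(E_t-\bar E)^+\|$ and $h_t=F_\alpha[e_{u-1}](t)$. Since $\mathcal PE_{u-1}\le\mathcal P\bar E+\gamma e_{u-1}$ and $\mathcal P\bar E\ge0$, the hypothesis implies $e_t\le\gamma h_t$ on $[t_0,T]$. Therefore
$$h_{t+1}=(1-\alpha)h_t+\alpha e_t\le(1-\alpha/H)h_t .$$
The claim follows from $h_{t_0}\le2H$ and (8). $\square$

### B.3 Part III: Block-wise bounds

**Step 1: Bounding the noise.** Let $D_k=2^{1-k}H$, and let $J$ be the largest integer with $D_J\ge\sqrt H$. Then $D_J<2\sqrt H$. The hypotheses imply $T\ge H^3/c_0$. For small $c_0$, we thus have $J+1\le\ell$ and $3(J+1)\tau\le T$.

Fix $x$, $t\le T$ and $\eta$. Put
$$c_v=\sum_{u\le t:\,u^+=v}\eta(1-\eta)^{t-u},$$
which is zero unless $x$ is visited at time $v$. For $v\le t$, the weight $c_v$ is $\mathcal F_{v-1}$-measurable and at most $\eta L$. The weights sum to at most 1, so $\sum_vc_v^2\le\eta L$. Fewer than $L$ indices $u\le t$ have $u^+>t$. Hence
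$$N^\eta_t(x)=\sum_{v\le t}c_v\xi_v(x)+O(\zeta).$$

Let $I_{v,k}$ be the indicator of $\|V_{v-1}-V^*\|\le D_k$. The variables $c_vI_{v,k}\xi_v(x)$ are martingale differences bounded by $2\zeta$. Their conditional variances sum to at most $\eta L(\sigma(x)+D_k)^2$.

We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $b$ and their conditional variances sum to at most $s^2$, then their sum exceeds $s\sqrt{2z}+bz$ in absolute value with probability at most $2e^{-z}$.

Take $z=3\ell$ and a union bound over $x$, $t\le T$, $\eta$ and $k\le J$. With probability at least $1-\delta$, all the inequalities
$$\Big|\sum_{v\le t}c_vI_{v,k}\xi_v(x)\Big|\le C\sqrt{\eta L\ell}\,(\sigma(x)+D_k)+C\zeta\ell\tag{11}$$
hold. We work on this event.

**Step 2: Induction over blocks.** We claim that, for each $k\le J$,
$$\|V_t-V^*\|\le D_k\qquad(3k\tau\le t\le T).$$
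This holds for $k=0$ by boundedness. Assume it holds for $k$.

If $t\ge(3k+1)\tau$, the visits $v\le3k\tau$ have total weight at most $\alpha$ by (8). All later visits $v\le t$ have $I_{v,k}=1$. Thus (11) gives
$$|N^\eta_t|\le C\sqrt{\eta L\ell}\,(\sigma+D_k)+C\zeta\ell.\tag{12}$$
By (8) again, the bound (12) with $\eta=\beta$ also holds for $F_\alpha[|N^\beta_u|](t)$ when $t\ge(3k+2)\tau$.

Apply Lemma 2 to (9) and (10) with $t_0=(3k+2)\tau$. Since $D_k\ge\sqrt H$ and $\beta\le\alpha$, we obtain, for $3(k+1)\tau\le t\le T$,
$$\|B_t-Q^*\|\le CHD_k\sqrt{\beta L\ell}+CH\zeta\ell,\qquad\|Z_t\|\le CHD_k\sqrt{\alpha L\ell}+CH\zeta\ell.\tag{13}$$
These constants do not depend on $k$ or $c_0$. Since $H\zeta\ell=H^2\alpha L\ell\le c_0$,
$$\|V_t-V^*\|\le\|Z_t\|+\|B_t-Q^*\|\le C\sqrt{c_0}\,D_k+Cc_0\le D_{k+1}$$
for sufficiently small $c_0$. This completes the induction.

Taking $k=J$ in (13) proves the first bound of Proposition 2. Because $H\alpha L\ell\le1$, it also gives
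$$\|Z_T\|\le CH^{3/2}\sqrt{\alpha L\ell}.\tag{14}$$

**Step 3: The greedy policy.** Let $\tilde B=F_\beta\tilde A=F_\alpha F_\beta\tilde y$. Its two representations give
$$\beta(\tilde A_T-\tilde B_{T-1})=\tilde B_T-\tilde B_{T-1}=\alpha\big(F_\beta[\tilde y_u](T)-\tilde B_{T-1}\big).$$
Divide by $\alpha$ and use (2), (6) and (8):
$$\mathcal TB_T-B_T=-N^\beta_T+(\beta/\alpha)Z_T+O(\zeta).$$
By (12) with $k=J$ and (14), we have $|\mathcal TB_T-B_T|\le a\sigma+b$, where
$$a=C\sqrt{\beta L\ell},\qquad b=C\big(1+H\sqrt{\beta/\alpha}\big)\sqrt{H\beta L\ell}+C\zeta\ell .$$

Since $\pi_T$ is greedy for $B_T$, the vector $E=|Q^{\pi_T}-B_T|$ satisfies $E\le\mathcal PE+a\sigma+b$. By Lemma 1, the number $e=\|(E-a\phi-Hb)^+\|$ satisfies $e\le\gamma e$, so it is zero. Finally,
$$\|V^*-V^{\pi_T}\|\le\|Q^*-B_T\|+\|E\|\le\|Q^*-B_T\|+2aH^{3/2}+Hb .$$
This proves Proposition 2. $\square$

**Proof of Theorems 1 and 3.** For the rates in part (a), Proposition 2 applies once $T\ge6LH^3\ell^3/c_0$. It gives
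$$\|B_T-Q^*\|\le C\sqrt{\frac{LH^4\ell^3}{\kappa T}}+\frac{CLH^3\ell^3}{T}.$$
For the rates in part (b), it applies once $T\ge6LH^4\ell^3/c_0$. It gives
$$\|V^*-V^{\pi_T}\|\le C\sqrt{\frac{LH^3\ell^3}{T}}+\frac{CLH^4\ell^3}{T}.$$
Since $\kappa\le H$ and $\epsilon\le1$, the stated conditions on $T$ imply these requirements and make each bound at most $\epsilon$. $\square$

## C Proof of Theorem 2

Throughout, $H$ is sufficiently large. The symbol $o(1)$ denotes a quantity tending to zero as $H\to\infty$, uniformly in the other parameters. Set
$$n=\lfloor H\rfloor,\qquad\lambda=\frac{KH}{40T},\qquad\mu=\frac\lambda\kappa,\qquad w=\Big\lceil\frac{40K\ln T}{\mu}\Big\rceil,\qquad b=\frac12\sqrt{\frac Hw},\qquad m=\lceil3\ln T\rceil .$$
Then $1/(40T)\le\mu\le1$, $w=\lceil1600\kappa T\ln T/H\rceil$ and $b\le1/2$.

### C.1 Part I: Two families of MDPs

**Step 1: Matching moments.** Let $P_\theta$ be the law on $\{-1,0,1\}$ with
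$$P_\theta(\pm1)=\frac{1\pm\theta}{2H},\qquad P_\theta(0)=\gamma .$$

**Lemma 3.** *There are distributions $\nu_0,\nu_1$ on $[-b,b]$ such that*
$$\big|\mathbb E_{\nu_0}\theta^+-\mathbb E_{\nu_1}\theta^+\big|\ge\frac b{4m^{3/2}},\qquad\mathrm{TV}\Big(\int P_\theta^{\otimes w}d\nu_0,\int P_\theta^{\otimes w}d\nu_1\Big)\le2T^{-4}.$$

*Proof.* Let $X\sim\mathrm{Bin}(2m,1/2)$. Let $\nu_\iota$ be the law of $b(X-m)/m$ given that $X$ has parity $\iota$. For any function $h$,
$$\mathbb E_{\nu_0}h-\mathbb E_{\nu_1}h=\frac2{4^m}\sum_{j=0}^{2m}(-1)^j\binom{2m}jh\Big(\frac{b(j-m)}m\Big).$$
The sum is a finite difference of order $2m$. Thus all moments of order below $2m$ agree.

The second forward difference of $j\mapsto(j-m)^+$ is the indicator of $j=m-1$. For $h(\theta)=\theta^+$, the display therefore has absolute value
$$\frac{2b}{m4^m}\binom{2m-2}{m-1}\ge\frac b{4m^{3/2}},$$
where we used $\binom{2k}k\ge4^k/(2\sqrt k)$.

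The density of $P_\theta^{\otimes w}$ with respect to $P_0^{\otimes w}$ is
$$\prod_{u\le w}(1+\theta\chi_u)=\sum_j\theta^je_j(\chi),$$
where the $e_j$ are the elementary symmetric polynomials. Under $P_0^{\otimes w}$ they are orthogonal, and $\mathbb Ee_j^2=\binom wjH^{-j}$. By Cauchy–Schwarz, the total variation distance is at most
$$\Big(\sum_{j\ge2m}(b^2w/H)^j\Big)^{1/2}\le2\cdot4^{-m}\le2T^{-4}.\qquad\square$$

**Step 2: The MDP.** Define
$$\Gamma=\sum_{k=1}^n\gamma^{n+3k},\qquad v_\iota=\Gamma\,\mathbb E_{\nu_\iota}\theta^+,\qquad\epsilon_0=\frac{\Gamma b}{32m^{3/2}} .$$
Since $\gamma^n\ge1/4$, we have $H/512\le\Gamma\le\gamma H$. Therefore
$$|v_0-v_1|\ge8\epsilon_0,\qquad\epsilon_0\ge\frac{cH^2}{\sqrt{\kappa T}\ln^2T}\ge\frac1T .\tag{15}$$

The states are as follows. Unless stated otherwise, a state has one action and reward zero.

- Four absorbing states $g_+,g_-,h_{n+1},g$ have rewards $1$, $-1$, $0$ and $(v_0+v_1)/(2\gamma H)$, respectively.
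- The *root* $o$ has two actions. Action `go` leads to $p_1$. Action `stop` pays a deterministic reward $z$ and leads to $g$.
- The *path* is $p_1\to p_2\to\dots\to p_n\to h_1$.
- For $k\le n$, the *hub* $h_k$ moves to a uniformly chosen *decision state* $(k,j)$, with $1\le j\le T^3$.
- Each decision state has two actions. Both pay an independent uniform reward on $[-1,1]$. The next state is $g_-$, $h_{k+1}$ or $g_+$ according as a variable $\chi$ equals $-1$, $0$ or $1$. Under the first action $\chi\sim P_0$, and under the second $\chi\sim P_{\theta_{kj}}$.

There are at most $T^4$ states. The only cycles are the self-loops of the absorbing states.

In *experiment* $\iota\in\{0,1\}$, draw the $\theta_{kj}$ independently from $\nu_\iota$ and draw $z$ independently and uniformly from $[0,1/T]$. Then run the method on the resulting MDP.

We have $V^*((k,j))=\gamma\theta_{kj}^++\gamma^2V^*(h_{k+1})$. Consequently,
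$$Q^*(o,\texttt{go})=\sum_{k=1}^n\gamma^{n+3k}\,\frac1{T^3}\sum_j\theta_{kj}^+,\qquad Q^*(o,\texttt{stop})=\frac{v_0+v_1}2+z .$$
In experiment $\iota$, the first value has mean $v_\iota$ and variance at most $H/T^3$. By Chebyshev's inequality and (15),
$$\mathbb P\big(|Q^*(o,\texttt{go})-v_\iota|>\epsilon_0\big)\le H/T.\tag{16}$$
Outside these two exceptional events, the experiments have opposite optimal actions at $o$. Each has an action gap of at least $2\epsilon_0$ there.

### C.2 Part II: Large learning rates erase the information

**Step 1: Splitting time.** We define a time $t_1\le T$ according to the two clauses of Definition 2.

- If $\alpha_t\le\kappa\beta_t$ for all $t$, let $t_1$ be the last time with $\alpha_t\ge\lambda$.
- Otherwise the single-action rules read only targets. Let $t_1$ be the last time with $\min\{\alpha_t,\beta_t\}\ge\lambda$.

Set $t_1=0$ if there is no such time. By monotonicity of the rates,
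$$\alpha_t,\beta_t\ge\mu\qquad(t\le t_1),\tag{17}$$
and at least one of the following holds.

- **(S1)** $\alpha_t<\lambda$ for all $t>t_1$.
- **(S2)** $\beta_t<\lambda$ for all $t>t_1$, and the single-action rules read only targets.

Let $w'=\lceil4T/H\rceil$. Call the index sequence $(i_t)_{t\le T}$ *regular* if every index occurs at least $w/(2K)$ times in each window of length $w$, and at most $2w'/K$ times in each window of length $w'$. By Chernoff bounds, it is irregular with probability at most
$$KT\big(e^{-w/(8K)}+e^{-w'/(3K)}\big)\le KT\big(T^{-5}+e^{-4H/3}\big)=o(1).$$
We use the same indices, rules and output weights in both experiments. From now on we condition on them and assume the indices are regular.

**Step 2: One reading of a decision state.**

**Lemma 4.** *Fix $t\le t_1$, a decision state $(k,j)$, and the messages of $h_{k+1},g_+,g_-$ before time $t$. The laws of the $4K$ table entries at $(k,j)$ at time $t-1$ in the two experiments are within total variation distance $T^{-3}$.*

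*Proof.* The fixed messages are independent of $\theta_{kj}$ and of the samples at $(k,j)$, because $(k,j)$ is not reachable from the states that send them.

If $t-1\le w$, the entries are a function of at most $w$ samples of each action. Only the transitions of the second action depend on $\theta_{kj}$, so Lemma 3 gives the claim.

Otherwise let $t_0=t-1-w$. Define *truncated* entries by resetting all entries at $(k,j)$ to zero at time $t_0$ and then applying the same updates. By Lemma 3, the truncated entries in the two experiments are within total variation distance $2T^{-4}$. It remains to compare true and truncated entries within one experiment.

Fix an action and an index $i$. The differences $(\delta_A,\delta_B)$ between true and truncated entries have absolute value at most $H$ at time $t_0$. An update of index $i$ at time $u$ changes them to
$$\delta_A'=(1-\alpha_u)\delta_A,\qquad\delta_B'=(1-\beta_u)\delta_B+\beta_u\delta_A' .$$
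Let $q=\lfloor10\ln T/\mu\rfloor-1$. By regularity, there are at least $2q+2$ such updates in $(t_0,t-1]$. By (17), $|\delta_A|\le He^{-\mu q}$ from the $q$-th update onward. Similarly, $|\delta_B|\le2He^{-\mu q}$ from the $2q$-th update onward. Just before the last two updates, both are therefore at most $2e^2HT^{-10}\le T^{-9}$.

An arbitrary rule could be sensitive to such a small difference, so we cancel it exactly. Let $u<v$ be the times of the last two updates, and shift the two rewards in the true recursion as follows.

- Shift the reward at $u$ so that the new online difference is $-(1-\beta_u)\delta_B/\beta_u$. The target difference becomes zero.
- Shift the reward at $v$ so that the online difference becomes zero. The target difference remains zero.

By (17), each shift has absolute value at most $2T^{-9}/\mu^2\le3200\,T^{-7}$.

Do this for both actions and all indices. The $4K$ shifted rewards are distinct, since only one index is updated per iteration. The shifts depend only on the entries at time $t_0$, and the true recursion with shifted rewards produces exactly the truncated entries.

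Condition on everything except these $4K$ rewards. Shifting a uniform variable on $[-1,1]$ by $a$ changes its law by at most $|a|/2$ in total variation. Hence true and truncated entries are within distance $6400KT^{-7}\le T^{-4}$. The triangle inequality gives a total of $4T^{-4}\le T^{-3}$. $\square$

**Step 3: Coupling the hubs.** Let the hubs draw the same successors in both experiments. With probability at least $1-nT^2/T^3$, no hub draws the same decision state twice. Condition on draws with this property.

The messages of the absorbing states agree in the two experiments. Suppose the messages of $h_{k+1}$ agree through time $t_1$. Through that time, hub $h_k$ receives one message from each of $t_1$ distinct decision states.

Given the messages of $h_{k+1},g_+,g_-$, these $t_1$ messages are independent, because distinct states have independent parameters and samples. By Lemma 4, they can be coupled to agree except with probability $T\cdot T^{-3}$. When they agree, so do the tables and messages of $h_k$ through time $t_1$.

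Induction from $k=n$ down to $k=1$ gives a coupling in which
$$M_t(h_1)\text{ is the same in both experiments for all }t\le t_1,\tag{18}$$
except with probability $n/T+n/T^2=o(1)$. Extend it to the full experiments by drawing the remaining variables from their conditional laws. Use a common $z$ that is independent of everything outside the root. This is possible because $z$ affects only the entries at $(o,\texttt{stop})$.

### C.3 Part III: Small learning rates cannot deliver the information

**Step 1: Propagation along the path.** Assume (18). The tables on the path then agree through time $t_1$. Call the online tables *slow* if (S1) holds, and otherwise call the target tables slow.

Split $(t_1,T]$ into $J\le H/4+1$ blocks of length at most $w'$. By regularity, the rates applied to any slow table within one block sum to at most $2w'\lambda/K\le1/4$.

Let $\Delta_{k,j}$ be the largest difference between the experiments in any slow table at $p_k$, at any time up to the end of block $j$. Thus $\Delta_{k,0}=0$. Set $p_{n+1}=h_1$ and $\Delta_{n+1,j}=2H$.

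The messages of $p_k$ up to the end of block $j$ differ by at most $\Delta_{k,j}$. For $k=n+1$, this follows from boundedness. For $k\le n$, it follows from the Lipschitz condition. Indeed, under (S1) the target differences are averages of past online differences, and under (S2) the rule reads only targets.

At $p_k$, a slow table moves toward a quantity that differs between the experiments by at most $\Delta_{k+1,j}$. Under (S1), this quantity is a discounted message from $p_{k+1}$. Under (S2), it is an online entry, whose difference is an average of differences of such messages. Therefore
$$\Delta_{k,j}\le\Delta_{k,j-1}+\tfrac14\Delta_{k+1,j}.$$
Induction upward in $j$ and downward in $k$ gives $\Delta_{k,j}\le2H\cdot2^{j+k-n-1}$. All messages of $p_1$ through time $T$ thus differ by at most
$$\rho:=8H\cdot2^{-3H/4}.$$

**Step 2: The decision at the root.** Each entry of $\hat Q$ is a weighted average of initial entries and sampled targets. Let $\omega\in[0,1]$ be the total weight on sampled targets. It is the same for every pair and for both experiments.

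The entry $\hat Q(o,\texttt{go})$ does not depend on $z$, and it differs between the experiments by at most $\omega\rho$. The entry $\hat Q(o,\texttt{stop})$ is the same in both, and it is affine in $z$ with slope $\omega$.

If $\omega=0$, the greedy actions at $o$ agree. If $\omega>0$, they can disagree only when $z$ lies in an interval of length at most $\rho$ determined by the other variables. Since $T\le e^{H/4}$, this has probability at most $\rho T=o(1)$.

**Step 3: Combining the bounds.** With probability $1-o(1)$, the method chooses the same action at $o$ in both experiments. By (16), also with probability $1-o(1)$, the optimal actions are opposite and both gaps are at least $2\epsilon_0$.

Hence, in one of the experiments, the method chooses an action with gap at least $2\epsilon_0$ with probability at least $1/2-o(1)\ge1/3$. Averaging over $(\theta,z)$ shows that the same holds for some fixed MDP.

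On this event, $V^*(o)-V^{\hat\pi}(o)\ge2\epsilon_0$. Also $\|\hat Q-Q^*\|\ge\epsilon_0$, since a smaller error would preserve the order of the two actions. Equation (15) completes the proof. $\square$

**Proof of Corollary 1.** Theorem 1(a), applied with $\min\{\kappa,H\}$ and $\delta=1/4$, gives the upper bound.

For the lower bound, every algorithm needs $cH^3/\epsilon^2$ iterations, by the two-point argument of Azar et al. (2013). To recall it, take a state with reward 1 that loops with probability $\gamma$ or $\gamma-C\epsilon/H^2$, and otherwise moves to an absorbing state of value zero. The two values differ by more than $2\epsilon$, while the KL divergence per sample is $O(\epsilon^2/H^3)$. Pinsker's inequality gives the bound, which settles the case $\kappa\ge H$.

For $\kappa<H$, put
$$T_0=\Big\lfloor\frac{c_1H^4}{\kappa\epsilon^2\ln^4(H/\epsilon)}\Big\rfloor$$
with a small absolute constant $c_1$. If $T_0<H^3$, the preceding bound already gives $T^*\ge cT_0$. Otherwise $H^3\le T_0\le e^{H/4}$ and $2T_0^4\le(H/\epsilon)^{20}$, so Theorem 2 applies with $T=T_0$. For small $c_1$, its error bound exceeds $\epsilon$. Hence $T^*>T_0$. $\square$
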